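\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\OPT}{\textnormal{\textsc{Opt}}\xspace}
\newcommand{\LRU}{\textnormal{\textsc{LRU}}\xspace}
\newcommand{\LLRU}{\textnormal{\textsc{LLRU}}\xspace}
\newcommand{\SWEEP}{\textnormal{\textsc{Sweep}}\xspace}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{A Square-Root Law for Cache Management in Mixture-of-Experts LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for MoE Cache Management}
\institute{}
\maketitle

\begin{abstract}
A Mixture-of-Experts language model uses a few experts in each of its $\ell$ layers to produce a token, and often only $k$ experts fit in fast memory. Angelopoulos, Marchal, Obrecht and Simon modeled this setting as {\em layered paging}. They showed that deterministic policies have competitive ratio at least $k-\ell+1$, which suggests that layers offer little in the worst case.

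We show that layers allow a deterministic guarantee that does not depend on the cache size. A simple policy, which empties one layer at a time, has miss rate at most $\sqrt{2\mu}+3\mu+3/\ell$ on every input with optimal offline miss rate $\mu$, provided the cache can hold the experts of two tokens. We prove a lower bound that matches the term $\sqrt{2\mu}$ for large caches, including its constant. In contrast, LRU, its layered variant LLRU and evenly split caches can miss every request while $\mu$ tends to zero, as can every deterministic policy in classic paging. We also determine the best guarantee up to an absolute constant for all model sizes, any number of active experts per layer, and every cache that holds the experts of one token. This includes a tight analysis of LLRU, which separates it from LRU.
\end{abstract}

\section{Introduction}

Many Large Language Models (LLMs) follow the Mixture-of-Experts (MoE) architecture. A token passes through $\ell$ layers in a fixed order, and in each layer a router selects $r$ of $n$ experts. When the model exceeds the fast memory, the system caches $k$ experts and fetches the others on demand. These transfers can dominate the inference time~\cite{eliseev}.

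Angelopoulos, Marchal, Obrecht and Simon~\cite{amos} introduced {\em layered paging} to describe this setting for $r=1$. They asked what caching policies can achieve in it, and how much can be gained over Least-Recently-Used (\LRU). Their theoretical answer was negative: \LRU is $k$-competitive, and no deterministic policy has a ratio below $k-\ell+1$. Yet their layer-aware heuristic \LLRU outperformed \LRU in simulations.

A ratio close to $k$ says little about these workloads. It gives no information once the offline miss rate exceeds $1/k$, whereas an expert cache has hundreds or thousands of slots and misses are frequent. In classic paging nothing better is possible, since a deterministic policy can be made to miss every request of an input with offline miss rate $1/k$~\cite{st}. This leads to the question we study:

{\em If an offline policy can serve an MoE workload with miss rate $\mu$, what miss rate can a deterministic online policy guarantee, and which policy achieves it?}

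\subsection{Contribution}

We show that the answer is essentially $\sqrt{2\mu}$. Let $w=r\ell$ be the number of experts used by a token, $N=n\ell$ the total number of experts, and $\phi(\mu)$ the best miss rate that can be guaranteed. For $2w\leq k<N$ we prove
\begin{equation}\label{eq:main}
\begin{aligned}
\phi(\mu)&\geq\min\Big\{\frac{k-w}{k+\ell}\sqrt{2\mu}-\mu,\ 1-\frac kN\Big\}-\frac1k,\\
\phi(\mu)&\leq\min\Big\{\sqrt{2\mu}+3\mu,\ 1-\frac kN\Big\}+\frac3\ell.
\end{aligned}
\end{equation}
The term $1-k/N$ is the fraction of the model that does not fit in the cache. These bounds hold for every $r$, so they cover the model with several experts per layer that was left open in~\cite{amos}. Section~\ref{sec:model} defines this model.

In Section~\ref{sec:lower} we show that \LRU, \LLRU and evenly split caches can miss every request when $\mu$ is only $O(w/k)$. We then prove the lower bound in~\eqref{eq:main}.

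In Section~\ref{sec:sweep} we obtain the square-root upper bound with a policy called \SWEEP, which does not need to know $\mu$. A layer causes at most $r$ misses per token, however many of its experts are absent. \SWEEP exploits this by concentrating its evictions on one layer at a time. Two consequences can be stated as competitive ratios. For $r=1$, an allowance of one miss per token lowers the ratio from $\Omega(k-\ell)$ to $\ell+1$, and no smaller allowance removes the dependence on $k$. If a miss adds $\pi$ times the computation time of an expert, the best ratio for the total inference time is $\sqrt{\pi/2}+O(1)$ for deep models and large caches, while that of \LRU and \LLRU tends to $\pi+1$.

In Section~\ref{sec:all} we give a tight analysis of \LLRU, and we use it to determine $\phi(\mu)$ up to an absolute constant for all $\mu$, $n$, $\ell$, $r$ and $w\leq k<N$. The analysis shows that \LLRU obeys a square-root law when $k=O(w)$, unlike \LRU, and loses it for larger caches.

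\subsection{Related Work}

The closest work is~\cite{amos}, from which we take the model, \LLRU, and the idea of an adversary that changes few requests between tokens. Recent studies compare expert caching policies on traces~\cite{hoang,si,zhang}. We know of no earlier deterministic guarantee for layered paging that is independent of $k$ and vanishes as $\mu\to0$ and $\ell\to\infty$.

Several refinements of competitive analysis take the input length into account. Young's loose competitiveness~\cite{young94,young02} disregards small miss rates and gives constant ratios for {\em most} cache sizes on each input. Our bounds hold at the given cache size. Torng~\cite{torng} charges for hits as well as misses; without a locality assumption, the deterministic ratio in his model is about $\min\{k,\pi+1\}$. Albers, Favrholdt and Giel~\cite{afg} bound the miss rate under restrictions on working set sizes. Qin and Etesami~\cite{qin} study requests for sets of pages, without layers and with unit cost per failed set.

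Randomization helps if the input is fixed in advance. For $r=1$, the per-phase analysis of the marking algorithm~\cite{fiat} and concavity give an expected miss rate $O(\mu\log(2/\mu))$, with or without layers. Some routers, however, consult the cache~\cite{skliar}. Our upper bounds hold for such inputs too. Our general lower bounds hold for each execution separately, so they also apply to randomized policies when the router sees the cache.

\SWEEP combines Flush-When-Full~\cite{kmrs} with a rotating hand, as in CLOCK~\cite{corbato}. Counting how long a page can remain cached after the optimum has evicted it is familiar from the analysis of \textsc{Landlord}~\cite{young02}. Our analysis compares this count with a quadratic quantity that arises from the layers. The last step of the lower bound is an instance of Blackwell's approachability method~\cite{blackwell}.

\section{Layered Paging with Several Experts per Layer}
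\label{sec:model}

\subsection{Requests and Miss Rates}

There are $N=n\ell$ pages, divided into layers $L_1,\dots,L_\ell$ of $n$ pages each. Layer indices are taken modulo $\ell$. An input is a sequence $\sigma=S_1,\dots,S_{\ell T}$ with $S_t\subseteq L_t$ and $|S_t|=r$. We call $t$ a {\em step}. The steps form $T$ {\em rounds} of $\ell$ steps, one round per token.

The cache is initially empty. At step $t$, an algorithm pays one {\em miss} for each page of $S_t$ that is not cached. It adds these pages and evicts pages outside $S_t$, so that at most $k$ remain. We allow it to evict more pages than necessary. Postponing such evictions until the space is needed never adds a miss, so for $r=1$ this is the problem of~\cite{amos}. We write $A(\sigma)$ for the cost of algorithm $A$ and $\OPT(\sigma)$ for the optimal offline cost, and we omit $\sigma$ when it is clear. Throughout,
\[
w=r\ell,\qquad s=k-w,\qquad w\leq k<N .
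\]
The {\em miss rate} of $A$ on $\sigma$ is $A(\sigma)/(wT)$.

\begin{definition}[Guaranteed Miss Rate]
For a deterministic online algorithm $A$ and $0<\mu\leq1$, let
\[
\phi_A(\mu)=\limsup_{T\to\infty}\ \max\Big\{\frac{A(\sigma)}{wT}:\ \sigma\text{ has $T$ rounds and }\OPT(\sigma)\leq\mu wT\Big\}.
\]
We define $\phi(\mu)=\inf_A\phi_A(\mu)$.
\end{definition}

In particular, lower bounds on $\phi(\mu)$ apply to algorithms that know $\mu$.

\subsection{Phases and Recency}

We split an input greedily into {\em phases}, which are maximal intervals of steps with at most $k$ distinct pages. Since $k\geq w$, each phase but the last has at least $\ell$ steps. An {\em extended phase} is such a phase together with the next step, and its {\em tail} consists of all its steps except the first $\ell$. Different tails are disjoint. An extended phase has at least $k+1$ distinct pages, so at least $s+1$ of them first appear in its tail.

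A {\em change} is a pair $(t,p)$ with $t>\ell$ and $p\in S_t\setminus S_{t-\ell}$.

\begin{lemma}\label{lem:phases}
Suppose that $\sigma$ uses at most $k+c$ pages, with $c\geq1$, and has $P$ phases and $Q$ changes. Then
\[
\OPT\leq k+c(P-1)\leq k+\frac{cQ}{s+1}\qquad\text{and}\qquad\OPT\leq w+Q.
\]
\end{lemma}

\begin{proof}
Consider the offline algorithm that evicts only when necessary, and only pages that do not occur in the current phase. It evicts nothing in the first phase. The pages it evicts in a later phase are distinct and lie outside its full cache at the end of that phase, so there are at most $c$ of them. Its misses exceed its evictions by at most $k$. Next, every tail contains at least $s+1$ changes, so $P-1\leq Q/(s+1)$. For the last bound, keep the latest request set of every layer.
\qed
\end{proof}

We recall \LLRU~\cite{amos}, stated for any $r$. At step $t$, let $\tau(p)\leq t$ be the latest step requesting $p$. The {\em index} of $p$ is $\lfloor(t-\tau(p))/\ell\rfloor$ and its {\em distance} is $(\tau(p)-t)\bmod\ell$. While more than $k$ pages are present, \LLRU evicts a page of largest index, breaking ties by largest distance. Our proofs apply whether distance $0$ is read as $0$ or as $\ell$. At most $w\leq k$ pages have index $0$, so such a page is never evicted.

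\begin{lemma}\label{lem:recency}
If \LRU or \LLRU holds $p$ after step $t$, then fewer than $k$ distinct pages are requested in steps $\tau(p)+\ell,\dots,t$.
\end{lemma}

\begin{proof}
Once requested in these steps, a page is more recent than $p$ and has a smaller index. It is not evicted before $p$, so all these pages are cached together with $p$.
\qed
\end{proof}

\section{Lower Bounds for Layered Paging}
\label{sec:lower}

\subsection{Recency and Split Caches}

We first show that the deterministic online policies considered in~\cite{amos} have no guarantee that is independent of the cache size.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] Let $1\leq b\leq\ell$ be an integer, $g=2+\lceil s/(rb)\rceil$, and $n\geq rg$. For every $T$ there is an input on which \LRU and \LLRU pay at least $rbT$, while $\OPT\leq k+2(rb)^2T/(s+1)$.
\item[(b)] Let $N\geq k+2w$ and $\mu>2w/(s+1)$. Then $\phi_A(\mu)=1$ if $A$ is \LRU, \LLRU, or any deterministic algorithm that gives $k/\ell$ slots to each layer.
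\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $b$ layers each cycle through $g$ disjoint request sets, and let every other layer repeat one set. A page of a cycling layer requested at step $\tau$ is next requested at step $\tau+g\ell$. Steps $\tau+\ell,\dots,\tau+g\ell-1$ contain $w+rb(g-2)\geq k$ distinct pages, so that request is a miss by Lemma~\ref{lem:recency}. The input uses $w+rb(g-1)\leq k+2rb$ pages and has at most $rbT$ changes. Lemma~\ref{lem:phases} gives the bound on \OPT.

For \LRU and \LLRU, part (b) is the case $b=\ell$, in which $wg\leq k+2w\leq N$. Against a split cache, use $k/\ell+r$ pages per layer and always request $r$ absent ones. Lemma~\ref{lem:phases}, with $c=w$ and $Q\leq wT$, gives $\OPT\leq k+w^2T/(s+1)$.
\qed
\end{proof}

\subsection{Arbitrary Deterministic Algorithms}

The next theorem is the lower bound in~\eqref{eq:main}.

\begin{theorem}\label{thm:lower}
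Let $\gamma=s/(k+\ell)$. For all $0<\mu\leq1$,
\[
\phi(\mu)\geq\min\Big\{\gamma\sqrt{2\mu}-\mu,\ 1-\frac kN\Big\}-\frac1k .
\]
\end{theorem}

An algorithm can limit its misses by leaving a few layers nearly empty. But if the empty layers never change, the adversary causes misses there at almost no offline cost. Refilling a layer takes many rounds, during which the layer is half full on average and still misses on nearly every request. This factor of one half determines the constant in the theorem.

To make this precise, let $1\leq c\leq N-k$. Fix a set $U_c$ of $k+c$ pages, spread as evenly as possible over the layers. Each layer has at least $r$ and at most $n_c=\lceil(k+c)/\ell\rceil\leq n$ of them. A {\em hole} is a page of $U_c$ that the online algorithm does not hold. There are always at least $c$ holes.

\begin{lemma}\label{lem:block}
From any state of an algorithm, and for every $B$, an adversary can generate $B$ rounds on which the algorithm pays at least
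\[
\frac{rc}{n_c}\,B+\frac{s^2}{2\ell n_cc}\,\max\{O-k,0\},
\]
where $O$ is the offline cost of these rounds from an empty cache.
\end{lemma}

\begin{proof}
Suppose that the layer of step $t$ has $H_t$ holes just before that step. The adversary requests the $q_t=\min\{r,H_t\}$ {\em most recently requested} holes of the layer, with pages never requested ranked last. If $q_t<r$, it completes the request with cached pages of $S_{t-\ell}$. This is possible because at most $H_t=q_t$ pages of that set are holes. In the first round it uses any cached pages of $U_c\cap L_t$ instead. The algorithm pays $q_t$.

Put $x_t=|U_c\cap L_t|$ and $y_t=x_t-H_t+q_t-r$. Checking the two cases $q_t=r$ and $q_t=H_t$ shows that $y_t\geq0$ and
\begin{equation}\label{eq:identity}
n_cq_t\ \geq\ x_tq_t\ =\ rH_t+q_ty_t .
\end{equation}
A hole present at the start of a round remains a hole until its layer is served. Hence $\sum_tH_t\geq cB$.

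Split the $B$ rounds into $P$ phases, and fix an extended phase $I$. Consider a step $t$ in its tail that raises the number of pages of $L_t$ seen in $I$ from $r+e$ to $r+e'$, with $e'>e$. The new pages are not in $S_{t-\ell}$, so they are holes, and $q_t\geq e'-e$. Since the adversary chose a hole not yet seen in $I$, it also chose every hole of this layer already seen in $I$. Each of the $r+e'$ pages is therefore cached or among the $q_t$ chosen holes. This gives $y_t\geq e'$, and so
\[
q_ty_t\geq(e'-e)e'\geq\frac{e'^2-e^2}{2}.
\]
Let $r+e_j$ be the number of pages of $L_j$ in $I$. Then $\sum_je_j\geq s+1$, so the sum of $q_ty_t$ over the tail is at least $\sum_je_j^2/2\geq s^2/(2\ell)$.

The tails are disjoint, so summing~\eqref{eq:identity} gives
\[
n_c\sum_tq_t\geq rcB+(P-1)\frac{s^2}{2\ell}.
\]
Finally, $P-1\geq\max\{O-k,0\}/c$ by Lemma~\ref{lem:phases}.
\qed
\end{proof}

In Lemma~\ref{lem:block} the algorithm influences the offline cost. To keep the offline miss rate at $\mu$, the adversary varies $c$ from one block of rounds to the next.

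\begin{proof}[Theorem~\ref{thm:lower}]
Let $\alpha$ be the claimed bound, and assume $\alpha>0$. Fix an integer $B\geq\max\{w,1/\mu\}$. We first show that for each $\rho\geq0$ the adversary can generate a block of $B$ rounds whose online cost $A$ and offline cost $O$ satisfy
\begin{equation}\label{eq:halfplane}
A\geq\alpha wB+\rho\,(O-\mu wB-k).
\end{equation}
If $\rho\geq\alpha/\mu$, it repeats a single round. Then $O=w\leq k$, and the right side is at most zero.

Otherwise, set $\nu_c=\min\{N,k+c+\ell\}\geq\ell n_c$ and $\beta_c=c/\nu_c$. We have $\beta_0=0$, $\beta_{N-k}=1-k/N$ and $\beta_c-\beta_{c-1}\leq1/k$. Take the smallest $c$ with $\beta_c\geq\alpha-\rho\mu$. Then $c\geq1$ and
\[
\beta_c+(\rho+1)\mu\leq\alpha+\frac1k+\mu\leq\gamma\sqrt{2\mu}.
\]
The inequality of arithmetic and geometric means gives $2\beta_c(\rho+1)\leq\gamma^2$. Since $\nu_c(1-\beta_c)\leq k+\ell$ and $\gamma\leq1$,
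\[
\frac{s^2}{2\ell n_cc}\geq\frac{s^2}{2\nu_c^2\beta_c}\geq\frac{\gamma^2(1-\beta_c)^2}{2\beta_c}\geq\frac{\gamma^2}{2\beta_c}-1\geq\rho .
\]
Also $rc/n_c\geq w\beta_c\geq w(\alpha-\rho\mu)$. Lemma~\ref{lem:block} now yields~\eqref{eq:halfplane}.

The adversary plays $J$ blocks. Block $i$ uses the value $\rho_i$ and has offline cost $O_i$, where
\[
\rho_1=0,\qquad\delta_i=O_i-\mu wB,\qquad\rho_{i+1}=\max\{0,\ \rho_i+\delta_i/B^2\}.
\]
We have $|\delta_i|\leq wB\leq B^2$, and $\delta_i\leq0$ whenever $\rho_i\geq\alpha/\mu$. Hence all $\rho_i$ are at most $\bar\rho=\alpha/\mu+1$, and $\sum_i\delta_i\leq B^2\bar\rho$. Summing $\rho_{i+1}^2\leq\rho_i^2+2\rho_i\delta_i/B^2+w^2/B^2$ gives $\sum_i\rho_i\delta_i\geq-Jw^2/2$. The whole input $\sigma$ therefore satisfies
\[
A(\sigma)\geq\alpha wBJ-J\Big(\frac{w^2}2+k\bar\rho\Big),\qquad
\OPT(\sigma)\leq\sum_iO_i\leq\mu wBJ+B^2\bar\rho .
\]
Appending copies of the last round adds at most $w$ to \OPT. A number of copies independent of $J$ thus brings the offline miss rate down to $\mu$ or less. Letting $J\to\infty$ and then $B\to\infty$ gives $\phi_A(\mu)\geq\alpha$.
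\qed
\end{proof}

\section{A Layered Extension of Flush-When-Full}
\label{sec:sweep}

\subsection{The \SWEEP Algorithm}

Flush-When-Full empties the entire cache when it overflows. Our algorithm empties one layer. The layer is chosen by a hand that moves in the direction opposite to the requests.

\begin{definition}
\SWEEP maintains a set $M$ of pages and a counter $z$, initially $\emptyset$ and $0$. At step $t$ it adds $S_t$ to $M$. Then, while $|M|>k$, it performs a {\em tick}: it increments $z$ and removes from $M$ all pages of $L_{-z}\setminus S_t$. The resulting set $M$ is its cache.
\end{definition}

The loop ends after at most $\ell$ ticks. An implementation can keep removed pages until their slots are needed, which can only lower the cost.

\begin{theorem}\label{thm:sweep}
On every input with $T$ rounds,
\begin{enumerate}
\item[(a)] $\SWEEP\leq(k+2)\,\OPT$;
\item[(b)] $\SWEEP\leq(\ell+1)\,\OPT+rT$ if $r\leq\ell$;
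\item[(c)] $\SWEEP\leq\sqrt{2wT\cdot\OPT}+3\,\OPT+3rT$ if $k\geq2w$.
\end{enumerate}
\end{theorem}

Part (c) says that the miss rate is at most $\sqrt{2\mu}+3\mu+3/\ell$. Part (a) shows that this costs almost nothing in the usual competitive ratio.

Fix an optimal solution, and let $O_t$ be its cache after step $t$. A miss of \SWEEP on page $p$ at step $t$ is {\em avoidable} if $p\in O_{t-1}$. If $X$ is the number of avoidable misses, then $\SWEEP\leq\OPT+X$. Let $Z_t$ be the number of ticks before step $t$, and $Z$ the total number of ticks. The {\em lag} of step $t$, and of each miss at that step, is
\[
u_t=(t+Z_t)\bmod\ell .
\]
Once the hand has visited $L_t$, this is the number of ticks since its last visit.

\begin{lemma}\label{lem:lag}
The lags of the avoidable misses sum to at most $\ell\cdot\OPT-Z$.
\end{lemma}

\begin{proof}
Let $M_z$ be the set $M$ just before tick $z$, and let $t(z)$ be the step of that tick. Define
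\[
E_z=M_z\setminus O_{t(z)},\qquad G_z=O_{t(z)}\setminus M_z .
\]
Since $|M_z|\geq k+1$ and $|O_{t(z)}|\leq k$, we have $|E_z|\geq|G_z|+1$.

A page in $E_z$ has been evicted by the optimum and not requested since. During such a period it cannot enter $M$, and the first tick on its layer removes it from $M$. Each offline eviction thus accounts for at most $\ell$ memberships, and $\sum_z|E_z|\leq\ell\cdot\OPT$.

Now consider an avoidable miss on $p$ at step $t$. The optimum has held $p$ since its previous request, and a tick on $L_t$ has removed $p$ from $M$ in the meantime. So $p\in G_z$ for each of the last $u_t$ ticks before step $t$. Different misses on $p$ give disjoint sets of ticks. Hence the lags sum to at most $\sum_z|G_z|\leq\ell\cdot\OPT-Z$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:sweep}]
For (a), each offline miss begins a stay of a page in the offline cache. A stay that spans $y$ ticks contains at most $y/\ell+1$ ticks on the layer of the page, and hence at most that many avoidable misses. The values $y$ sum to at most $kZ$, and $Z\leq\ell\cdot\OPT$ by Lemma~\ref{lem:lag}. Thus $X\leq(k+1)\OPT$.

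The other parts use the direction of the hand. The integers $t+Z_t$ are strictly increasing and lie in $[1,\ell T+Z]$. Therefore each value of the lag occurs in at most
\[
T'=T+\lceil Z/\ell\rceil
\]
steps, and the value $0$ occurs in at most $T+Z/\ell$ steps.

For (b), at most $r(T+Z/\ell)\leq rT+Z$ avoidable misses have lag $0$. By Lemma~\ref{lem:lag}, at most $\ell\cdot\OPT-Z$ have a positive lag. So $X\leq\ell\cdot\OPT+rT$.

For (c), at most $rT'$ misses share any one lag. The lags of the avoidable misses therefore sum to at least
\[
\int_0^X\Big\lfloor\frac{y}{rT'}\Big\rfloor\,dy\ \geq\ \frac{\max\{X-rT',0\}^2}{2rT'} .
\]
With Lemma~\ref{lem:lag} we obtain
\begin{equation}\label{eq:sweep}
\SWEEP\leq\OPT+rT'+\sqrt{2wT'\cdot\OPT}.
\end{equation}

It remains to bound $T'$. Ticks $z,\dots,z+\ell-1$ visit every layer, and each leaves at most $r$ pages in it. Since $|M_{z+\ell}|\geq k+1$, at least $s+1$ pages are added between ticks $z$ and $z+\ell$. At least as many are added before the first tick. Hence $\lceil Z/\ell\rceil\leq\SWEEP/(s+1)\leq\SWEEP/w$.

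Let $\alpha$ and $\mu$ be the miss rates of \SWEEP and \OPT, and let $q=\sqrt{2\mu}$. Then $T'\leq(1+\alpha)T\leq2T$, and dividing~\eqref{eq:sweep} by $wT$ gives
\[
\alpha\leq\frac{q^2}2+\frac2\ell+q\Big(1+\frac\alpha2\Big).
\]
We must show $\alpha\leq q+\frac32q^2+\frac3\ell$. If $q>2/3$, this bound exceeds $1$. If $q\leq2/3$, it follows from
\[
\Big(1-\frac q2\Big)\Big(q+\frac32q^2+\frac3\ell\Big)\ \geq\ q+\frac{q^2}2+\frac2\ell\ \geq\ \Big(1-\frac q2\Big)\alpha .
\]
\qed
\end{proof}

\subsection{Optimality and Competitive Ratios}

When almost the whole model fits in the cache, a static choice of layers does better.

\begin{lemma}\label{lem:static}
For every $\mu$, we have $w\,\phi(\mu)\leq\min\{r,N-k\}\cdot\lceil(N-k+r)/n\rceil$. In particular, $\phi(\mu)\leq1-k/N+2/\ell$.
\end{lemma}

\begin{proof}
Evict only when necessary, and never from the first $f=\lfloor(k-r)/n\rfloor$ layers. This is possible because $fn+r\leq k$. These layers cause at most $k$ misses in total, and at most $k+r$ misses occur until the cache is full. After that, each of the other $\ell-f=\lceil(N-k+r)/n\rceil$ layers causes at most $\min\{r,N-k\}$ misses per round.
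\qed
\end{proof}

Theorem~\ref{thm:lower}, Theorem~\ref{thm:sweep}(c) and Lemma~\ref{lem:static} together give our main result.

\begin{theorem}\label{thm:main}
The bounds~\eqref{eq:main} hold for all $2w\leq k<N$ and $0<\mu\leq1$. In particular, if $k\leq N/2$, $k/w\to\infty$, $\mu\to0$ and $\mu\ell^2\to\infty$, then both $\phi(\mu)$ and $\phi_{\SWEEP}(\mu)$ equal $(1+o(1))\sqrt{2\mu}$.
\end{theorem}

The competitive ratio has a threshold at an allowance of one miss per token.

\begin{corollary}
Let $r=1$. Then $\SWEEP\leq(\ell+1)\OPT+T$. If a deterministic algorithm satisfies $A\leq\rho\,\OPT+bT+O(1)$ with $\rho\geq0$ and $b<1$, then $\rho\geq(1-b)(k-\ell+1)$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:sweep}(b). For the second we use the adversary of~\cite{amos}. It works in $U_1$, and alters at most one request of the previous round so as to include a hole. Then $A\geq T$, while $\OPT\leq k+T/(k-\ell+1)$ by Lemma~\ref{lem:phases}.
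\qed
\end{proof}

Next, suppose as in~\cite{torng} that each requested page takes one unit of time and each miss takes $\pi\geq1$ further units. The {\em inference time} of $A$ is $wT+\pi A(\sigma)$.

\begin{corollary}
Let $2w\leq k\leq N/2$. For the inference time, \SWEEP has competitive ratio at most $\sqrt{\pi/2}+3+3\pi/\ell$, and every deterministic algorithm has ratio at least $\gamma\sqrt{\pi/2}-\pi/(2k)$. The ratios of \LRU and \LLRU are at least $(1+\pi)/(1+4\pi w/k)$.
\end{corollary}

\begin{proof}
An input with online miss rate $\alpha$ and offline miss rate $\mu$ gives the ratio $(1+\pi\alpha)/(1+\pi\mu)$. The upper bound follows from Theorem~\ref{thm:sweep}(c) and $\pi\sqrt{2\mu}\leq\sqrt{\pi/2}\,(1+\pi\mu)$. For the lower bound, apply Theorem~\ref{thm:lower} with $\mu=1/\pi$, noting that $\sqrt{2\mu}-\mu\leq1/2\leq1-k/N$. The last claim is Theorem~\ref{thm:known}(a) with $b=\ell$.
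\qed
\end{proof}

\subsection{Adding Recency or Predictions}

\SWEEP ignores recency, but its guarantee survives when some pages are favored. Fix an integer $d\geq1$. Whenever a page is requested, reset its number of {\em lives} to any value in $\{1,\dots,d\}$, for instance one supplied by a predictor. Tick $z$ now takes one life from each page of $M\cap L_{-z}$ outside $S_t$, and removes the pages that have none left. Always granting two lives gives a version of CLOCK whose hand moves over layers.

\begin{theorem}
However the lives are chosen, the miss rate on an input with offline miss rate $\mu$ is at most $\sqrt{2d\lambda\mu}+\mu+\lambda/\ell$, where $\lambda=1+2dw/k$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:lag}, an offline eviction now accounts for at most $d\ell$ memberships in the sets $E_z$, and nothing else changes. So~\eqref{eq:sweep} holds with $dw$ in place of $w$.

Every page of $M_{z+d\ell}$ is requested in one of the steps $t(z),\dots,t(z+d\ell)$. As there are more than $k$ such pages, $t(z+d\ell)-t(z)\geq\lfloor k/r\rfloor$. Likewise $t(1)\geq\lfloor k/r\rfloor$. Thus $\lceil Z/\ell\rceil\leq d\lceil Z/(d\ell)\rceil\leq d\ell T/\lfloor k/r\rfloor\leq2dwT/k$, and $T'\leq\lambda T$.
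\qed
\end{proof}

\section{Tight Bounds for All Parameters}
\label{sec:all}

Theorem~\ref{thm:main} does not cover caches smaller than $2w$, and its additive terms dominate when $\mu$ is very small. We now treat these cases, for which \LLRU provides the missing upper bound.

\subsection{Analysis of \LLRU}

\begin{theorem}\label{thm:llru}
On every input with $T$ rounds,
\[
\LLRU\leq8\,\OPT+\min\big\{12s\cdot\OPT,\ 19\sqrt{sT\cdot\OPT}\big\}+6k .
\]
\end{theorem}

Theorem~\ref{thm:known}(a) shows that the square-root term is tight up to its constant. The bound also separates \LLRU from \LRU. For $r=1$ and $k=2\ell-1$, \LRU misses every request of a cyclic input with offline miss rate about $1/k$~\cite{amos}. On all long inputs with that offline miss rate, \LLRU has miss rate $O(1/\sqrt{\ell})$.

\begin{proof}
A page requested after the first $\ell$ steps of a phase is not evicted later in that phase. Indeed, at an eviction more than $k$ pages are present, so one of them was last requested before the phase, and it has a larger index. Thus a phase costs at most $w+k$, and the first three phases cost at most $6k$.

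Fix $i\geq4$, and let $A_i$ be the cost of phase $i$. Suppose that phases $i-3,\dots,i$ have $\theta_i\ell$ steps in total and request a set $W_i$ of $k+c_i$ pages. Then $\theta_i\geq3$ and $c_i\geq1$. The optimum pays at least $c_i$ in these four phases, so
\begin{equation}\label{eq:sums}
\sum_ic_i\leq4\,\OPT,\qquad\sum_i\theta_i\leq4T .
\end{equation}
Phases $i-2$ and $i-1$ together have more than $k$ pages, and phase $i-3$ has at least $\ell$ steps. Hence the cache is full at the start of phase $i$, and by Lemma~\ref{lem:recency} it is contained in $W_i$. We bound $A_i$ in two ways.

\paragraph{First bound.}
A page requested at both $t-\ell$ and $t$ is a hit at $t$, since it has index $0$ in between. So the misses in $\ell$ consecutive steps of the phase are on distinct pages of $W_i$, none of which is among the $w$ pages of the preceding $\ell$ steps. There are at most $s+c_i$ of them. After the first $2\ell$ steps, the misses are on distinct pages of the phase, none of which is among the $w$ pages of its steps $\ell+1,\dots,2\ell$. There are at most $s$ of them. Hence $A_i\leq3s+2c_i$.

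\paragraph{Second bound.}
At each step of the phase, pair the misses with the evicted pages. Link each miss to the next miss on the page it evicts, if there is one in the phase. This divides the misses into chains. Different chains start with misses on different pages of $W_i$ outside the initial cache of the phase, so there are at most $c_i$ chains.

Consider a chain with misses at steps $t_1<\dots<t_q$. Let $p_e$ be the page evicted by its $e$-th miss, and $R_e$ the index of $p_e$ at that time. Then $R_1\leq\theta_i$. Every page cached after step $t_e$ has index at most $R_e$, so for $e<q$,
\begin{equation}\label{eq:rise}
R_{e+1}\leq R_e+1+(t_{e+1}-t_e)/\ell .
\end{equation}

Call $e$ {\em fast} if $e\leq q-2$ and $t_{e+2}-t_e<\ell$. We claim that then $R_{e+1}<R_e$. Since $R_{e+1}\geq1$, page $p_{e+1}$ was last requested before $t_e$, so it was cached during step $t_e$ and survived it. Its layer is not served between $t_e$ and $t_{e+1}$, so its index at $t_e$ was already $R_{e+1}$. Its distance at $t_e$ was $t_{e+2}-t_e$, which exceeds the distance $t_{e+1}-t_e$ of $p_e$. As \LLRU chose $p_e$, the claim follows.

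The differences $t_{e+2}-t_e$ sum to at most $2\theta_i\ell$, so at most $2\theta_i+1$ of the values $e<q$ are not fast. By~\eqref{eq:rise}, they raise the index by at most $3\theta_i+1$ in total. Thus at most $4\theta_i+1$ values are fast, and $q\leq6\theta_i+3\leq7\theta_i$. Hence $A_i\leq7c_i\theta_i$.

\medskip
The two bounds give
\[
A_i\leq2c_i+\min\{3s,\ 7c_i\theta_i\}\leq2c_i+\min\big\{3sc_i,\ \sqrt{21sc_i\theta_i}\big\}.
\]
We sum over $i$, using~\eqref{eq:sums} and the Cauchy--Schwarz inequality. The theorem follows since $4\sqrt{21}<19$.
\qed
\end{proof}

\subsection{The Complete Trade-off}

The general result is simplest in misses per token: the optimum pays $m=\mu w$, and the best online algorithm pays $w\,\phi(\mu)$.

\begin{theorem}\label{thm:all}
Let $w\leq k<N$, $0<\mu\leq1$ and $m=\mu w$. Define
\[
\psi=\min\Big\{(s+1)m,\ \ m+\sqrt{sm},\ \ r+\sqrt{wm},\ \ \min\{r,N-k\}\Big\lceil\frac{N-k}{n}\Big\rceil\Big\}.
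\]
Then $\psi/16\leq w\,\phi(\mu)\leq27\psi$.
\end{theorem}

The usual competitive ratio corresponds to the first term. For $s\geq1$, that term is the smallest only if the optimum misses at most once in $s$ tokens.

\begin{proof}
Theorem~\ref{thm:llru} gives the upper bound for the first two terms. It also gives the third when $s<w$, because then $8m+19\sqrt{sm}\leq27\sqrt{wm}$. When $s\geq w$, the third term follows from Theorem~\ref{thm:sweep}(c). The fourth follows from Lemma~\ref{lem:static}, with a factor of $2$.

For the lower bound, fix $1\leq c\leq N-k$ and work in $U_c$. If layer $j$ has $H_j$ holes at the start of a round, then
\[
\sum_j\min\{r,H_j\}\ \geq\ b(c):=\max\Big\{\min\{r,c\},\ \frac{rc}{n_c}\Big\}.
\]
The adversary can therefore choose any number of holes up to $\lceil b(c)\rceil$, with at most $r$ per layer. It repeats the previous round, making only the changes needed to include them. If it chooses $Q$ holes in total, the algorithm pays at least $Q$, while Lemma~\ref{lem:phases} gives
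\[
\OPT\leq k+Q\min\Big\{1,\frac c{s+1}\Big\}\leq k+\frac{2cQ}{s+1+c}.
\]
Taking $Q$ as large as the constraint $\OPT\leq mT$ permits, we obtain
\[
w\,\phi(\mu)\geq\min\{b(c),\ h(c)/2\},\qquad\text{where }h(c)=m\,\frac{s+1+c}{c}.
\]

The value $b(N-k)$ is at least half of the fourth term of $\psi$. So there is a smallest $c\geq1$ with $b(c)\geq\psi/8$. It suffices to show that $h(c)\geq\psi/8$.

If $c=1$, then $h(c)\geq(s+1)m\geq\psi$. If $c\leq2\psi$, then $h(c)\geq m+sm/(2\psi)$. This is at least $\psi/8$, because $\psi\leq m+\sqrt{sm}$ implies $m\geq\psi/2$ or $sm\geq\psi^2/4$.

Finally, let $c\geq2$ and $c>2\psi$. Then $c-1>\psi$ and $b(c-1)<\psi/8$, which forces $r<\psi/8$. Since $\psi\leq r+\sqrt{wm}$, we get $wm\geq\psi^2/2$. Using $c-1\geq c/2$ and $\ell n_{c-1}\leq2(k+c)$, we also get
\[
\frac{wc}{4(k+c)}\leq b(c-1)<\frac\psi8 .
\]
Hence $(s+c)/c=(k+c)/c-w/c>2w/\psi-w/(2\psi)>w/\psi$. This gives $h(c)>wm/\psi\geq\psi/2$.
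\qed
\end{proof}

\section{Conclusion}

We determined, up to an absolute constant, the miss rate that a deterministic policy can guarantee in layered paging whenever the cache holds the experts of one token. For deep models with large caches and small offline miss rate $\mu$, it is asymptotic to $\sqrt{2\mu}$, and it is attained by emptying one layer at a time. Classic paging admits no such guarantee, and \LRU, \LLRU and evenly split caches do not provide it.

Some questions remain. In the limit of many layers and large caches with $k\leq N/2$, our bounds place $\phi(\mu)$ within $\mu$ of $\sqrt{2\mu}$, but they do not give the exact curve. We also do not know the sharp constant when $k/w$ is bounded. Finally, our results concern the worst case, and we have not evaluated \SWEEP on traces. Its variant with several lives is a natural candidate for such a study, since it can use recency or predictions while keeping a square-root guarantee.

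\end{document}
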